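# The Regret Cost of Manipulating a Hedge Seller in Repeated Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategic buyer in a repeated posted-price auction rejects profitable prices in order to obtain lower ones later, and each rejection adds to his regret. Rhuggenaath et al. designed strategic buyers with regret $O(\sqrt{T\log T})$ over $T$ rounds and observed in simulations that they gain against learning sellers. We determine how much regret such a gain requires against their full-information seller, HEDGE. Our buyer uses an acceptance threshold in each round and has an unknown mean valuation in $[1/4,3/4]$. Suppose that the seller has at least $\sqrt T$ evenly spaced prices and a learning rate of order $\sqrt{(\log T)/T}$. Then regret $\Theta(T^{1/6}\sqrt{\log T})$ is necessary and sufficient for the buyer to take any fixed share of the surplus, whether 1% or 99%. The optimal algorithm deliberately overpays for a short time, and it keeps the $O(\sqrt{T\log T})$ guarantee against every other seller. We also give matching bounds for a polynomial range of learning rates and grid sizes. In part of this range, not knowing the valuation raises the cost by a polynomial factor.

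**Keywords:** Online learning · Posted-price auctions · Strategic buyers · Lower bounds

## 1 Introduction

An advertiser who is the only bidder for an impression effectively faces a posted price. If the publisher learns this price from past bids, the advertiser can try to influence it. Rhuggenaath et al. [12] studied a buyer who does so while also learning his own mean valuation $\nu$. They require low regret on every price sequence, measured against buying exactly when the price is at most $\nu$. Their algorithm BUYER-STRAT inserts *strategic cycles*, in which only low prices are accepted, and has regret $O(\sqrt{T\log T})$. Its gains in utility are shown by experiments.

In this paper we ask how far both sides of this result can be improved. How much utility can the buyer secure, and how little regret does he need? We answer this for the seller HEDGE of [12, Sect. 5] on fine price grids.

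A natural guess is that the regret must be of order $1/\eta$, where $\eta$ is the seller's learning rate. This is the number of rounds that HEDGE needs to react to rejections, and it is about $\sqrt T$ under the usual tuning. The guess is wrong, because rejecting a price *above* $\nu$ causes no regret. The buyer can first lead the seller to prices slightly above $\nu$ and then accept only very low prices. The seller eventually jumps to those low prices, almost never offering the ones in between. The only substantial cost is that of moving the seller above $\nu$.

We make three contributions, all for threshold buyers with $\nu\in[1/4,3/4]$. Let the seller have $K$ evenly spaced prices, and define

$$\delta=\frac1K+\frac{\log T}{\eta T}+\sqrt{\frac{\log T}{T}},\qquad R^*=\frac{(\delta\log T)^{2/3}}{\eta}.\tag{1}$$

We assume that, for a fixed $\alpha\in(0,1/2]$,

$$K\ge T^{\alpha},\qquad T^{\alpha-1}\le\eta\le T^{-1/3}/\log T.\tag{2}$$

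First, we construct a buyer who obtains any fixed fraction $\theta<1$ of the total surplus $\nu T$ with regret $O(R^*)$. He needs only lower bounds on $K$ and $\eta$, which then replace them in (1). His regret against an arbitrary seller is $O(\sqrt{T\log T}+R^*)$.

Second, we prove that guaranteeing any fixed positive fraction requires regret $\Omega(R^*)$. Under the *standard tuning*, $K\ge\sqrt T$ and $\eta=\Theta(\sqrt{(\log T)/T})$, we have $R^*=\Theta(T^{1/6}\sqrt{\log T})$.

Third, we show that the transition is abrupt. Take the standard tuning and let $\nu$ lie midway between two prices. Every sequence of thresholds with regret below a small multiple of $R^*$ then yields utility only $O(T^{5/6}\sqrt{\log T})$. Moreover, a buyer whose threshold never exceeds $\nu$ needs regret $\Omega(1/\eta)$ for linear utility.

Section 2 reviews earlier work and Sect. 3 defines the model. Section 4 contains the algorithm and the lower bounds. Section 5 relates them to strategic cycles and to other sellers, and Sect. 6 concludes.

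## 2 Related Literature

Exponential weights [7] were applied to online pricing in [3,10]. Like [10], we use the fact that lowering a price slightly loses little revenue. Sellers who face strategic buyers are studied in [1]. Optimistic bidding with an unknown valuation is analyzed in [14] and [12], and we use it as a fallback. Monitoring a risky strategy and switching to a safe one is a familiar device, see for example [5].

A player who repeats a suitable fixed strategy can lead a no-regret learner to the Stackelberg outcome [6]. Versions in which the learner's payoffs are unknown appear in [9,15]. In our problem the corresponding strategy is a fixed low threshold, which falls under our $\Omega(1/\eta)$ bound.

The idea of building up a learner's cumulative rewards and then exploiting its inertia is due to Braverman et al. [4]. It is developed in [6] and in the free-fall contracts of [8], and our algorithm borrows it. Those papers use it to increase the manipulator's payoff. We use it to reduce his regret against round-by-round best responses.

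The closest quantitative results that we know concern other cost measures. Ma and Zhou [11] show that an attacker who alters the losses of EXP3 may have to pay $\Omega(1/\eta)$. For zero-sum games, [2,13] study the surplus that can be taken from multiplicative weights and related learners, and [13] finds terms of order $1/\eta$ and $\eta T$. We know of no earlier result that manipulates a HEDGE seller with regret polynomially below $1/\eta$, or that gives a lower bound at this scale.

## 3 Problem Formulation

Rounds are numbered $t=0,\dots,T-1$, and $L=\log T$. The valuations $v_t\in[0,1]$ are i.i.d. from an unknown distribution $\mathcal D$ with mean $\nu\in[1/4,3/4]$. The buyer sees $v_t$ only if he buys, and the seller never sees it.

In round $t$ the buyer chooses a threshold $b_t$, which we call his *bid*, before seeing the price $p_t\in[0,1]$. His decision is $a_t=\mathbb I\{p_t\le b_t\}$. All algorithms in [12] have this form. As in [12], regret and utility are

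$$\mathcal R_T=\mathbb E\sum_t\big[(\nu-p_t)_+-a_t(\nu-p_t)\big],\qquad \mathcal U_T=\mathbb E\sum_t a_t(\nu-p_t).$$

The price set is $\mathcal P=\{1/K,2/K,\dots,1\}$. We also allow $K=\infty$, which means $\mathcal P=(0,1]$ and $1/K=0$. Let $\mu$ be the uniform distribution on $\mathcal P$, and let $\underline x$ be the largest price that is at most $x$. A *midpoint* is a number halfway between two consecutive prices. For $K=\infty$, every number in $(0,1)$ counts as a midpoint.

The seller HEDGE$(K,\eta)$ has full information, that is, he sees the bid after each round. He draws $p_t$ from

$$\pi_t(dp)\propto e^{\eta G_t(p)}\mu(dp),\qquad G_t(p)=p\cdot\#\{i<t:b_i\ge p\}.$$

The bids determine $\pi_t$. For a fixed bid sequence and a number $v$, we may therefore define

$$u_t(v)=\int (v-p)\,\mathbb I\{p\le b_t\}\,d\pi_t,\qquad \rho_t(v)=\int(v-p)_+\,d\pi_t-u_t(v)\ge0.$$

Write $u(v)=\sum_tu_t(v)$ and $\rho(v)=\sum_t\rho_t(v)$. Against HEDGE we have $\mathcal U_T=\mathbb E\,u(\nu)$ and $\mathcal R_T=\mathbb E\,\rho(\nu)$.

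Finally, let $\epsilon=(\delta L)^{1/3}$, so that $R^*=\epsilon^2/\eta$. Under (2) we have $\sqrt{L/T}\le\delta\le3LT^{-\alpha}$. Hence

$$\epsilon\to0,\qquad \delta/\epsilon\to0,\qquad \epsilon^2\ge LT^{-1/3},\qquad L^2\le R^*=o(T).$$

## 4 Algorithms and Analysis

### 4.1 A Buyer Who Overpays

After $j$ purchases, let $\bar v_j$ be the mean of the observed valuations and let $w_j=\sqrt{2L/j}$. The *optimistic bid* is $\bar v_j+w_j$, or $1$ if $j=0$.

> **Algorithm 1: BUYER-HIDE**
>
> **Input:** $T$, $K$, $\eta$, a target price $q\in(0,1/10]$ and a budget $B\ge\sqrt{TL}$.
>
> Set $n_0=\lceil48L/\epsilon^2\rceil$, $n=\lceil q^2T/50\rceil$, $m=\lceil25\epsilon n\rceil$, $\Delta=250\delta/q^2$, $A=5L/\eta$ and $M=\lceil2A/\epsilon\rceil+2$.
>
> **Phase 1.** Bid optimistically for $n_0$ rounds. If then $w_j>\epsilon$, abort. Set $\hat\nu_1=\bar v_j$ and $J=[\hat\nu_1-\epsilon,\hat\nu_1+\epsilon]$.
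>
> **Phase 2.** Bid $r=\hat\nu_1-2\epsilon$ for $m$ rounds.
>
> **Phase 3.** Bid $g=\hat\nu_1+2\epsilon$ for $n$ rounds. If then $w_j>\Delta$, abort. Set $\hat\nu_2=\bar v_j$ and $J=[\hat\nu_2-\Delta,\hat\nu_2+\Delta]$.
>
> **Phase 4.** Bid $h=\hat\nu_2+3\Delta$ until $M$ prices above $r$ have been posted in this phase.
>
> **Phase 5.** Bid $q$ in all remaining rounds.
>
> **Monitor.** Each round of Phases 2–5 is *charged* $\max_{v\in J}[(v-p_t)_+-a_t(v-p_t)]$. Abort when the total charge exceeds $B$. After any abort, bid optimistically until the end.

The intuition is as follows. Phase 2 gives the price $r$ a large lead, at a cost of order $\epsilon^2/\eta$. The high bids that follow are free for a long time, because the seller keeps posting prices near $r$. They let a price just above $\nu$ pull ahead of all prices in $(r,\nu]$. That price overtakes $r$ during a window of order $L/(\eta\epsilon)$ rounds, each costing $O(\delta)$. Our choice of $\epsilon$ balances the two costs. The rejections in Phase 5 are then free.

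**Proposition 1.** *Against every seller, Algorithm 1 has $\mathcal R_T\le B+4\sqrt{2TL}+3$.*

*Proof.* The observed valuations are i.i.d. Let $E$ be the event that $|\bar v_j-\nu|\le w_j$ for all $j\le T$. Hoeffding's inequality gives $\mathbb P\{E^c\}\le2T^{-3}$, so $E^c$ contributes at most $1$.

On $E$, an optimistic bid causes regret only through a purchase. This regret is at most $2w_j$, or $1$ if $j=0$. Each $j$ is used for at most one purchase, so these rounds contribute at most $1+4\sqrt{2TL}$. Also $\nu\in J$ on $E$, so charges bound regret and Phases 2–5 contribute at most $B+1$. □

**Proposition 2.** *Assume (2), and let the seller be HEDGE$(K',\eta')$ with $K'\ge K$ and $\eta\le\eta'\le T^{-1/3}/L$. There is a constant $C$, depending only on $q$, such that for $T\ge T_0(\alpha,q)$ Algorithm 1 satisfies*

$$\mathcal R_T\le CR^*,\qquad \mathcal U_T\ge(\nu-3q-CR^*/B)\,T.$$

*Proof.* Here $\mu$, $\pi_t$ and $\underline x$ refer to the actual seller, whose grid spacing is at most $\delta$. The definitions give $A\le\Delta n$ and $w_n\le\Delta$. For large $T$ we also have

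$$\eta'n_0\le1,\qquad \delta\le\Delta\le\epsilon/4,\qquad n_0+m+M\le n.$$

*Phase 1.* Since $\eta'n_0\le1$, the density of $\pi_t$ with respect to $\mu$ lies in $[1/e,e]$. Suppose that $|\bar v_j-\nu|\le w_j$ for the current $j$. Then a sale has probability at least $1/12$, and the expected regret of the round is at most $2ew_j(2w_j+\delta)$. At most 12 rounds are spent at this $j$ in expectation. Summing over $j\le n_0$ bounds the expected regret of the phase by $O(L^2+\delta\sqrt{Ln_0})=O(L^2)$.

An abort at the end of the phase means that there were fewer than $n_0/24$ sales. By a Chernoff bound, this happens together with $E$ with probability at most $e^{-n_0/96}\le T^{-2}$.

*Buried prices.* For $t\ge n_0$ let $H_t=G_t-G_{n_0}$. Call a price $p$ *buried* if $H_t(p)\le\max H_t-A$. If some price is buried, then a maximizer $p^*$ of $H_t$ is at least $1/T$. The prices in $(p^*-1/T,p^*]$ have $\mu$-mass at least $1/T$ and satisfy $H_t\ge\max H_t-1$. Hence a buried price is posted with probability at most

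$$e^{\eta'n_0+\eta'}\,T\,e^{-\eta'A}\le e^2T^{-4}.$$

Call a run *regular* if $E$ holds, Phase 1 does not end in an abort, and no buried price is ever posted. A run is regular with probability $1-O(T^{-2})$. We now follow the algorithm for as long as the monitor does not stop it.

*Phase 2.* Condition on an outcome of Phase 1 with $|\hat\nu_1-\nu|\le\epsilon$. Then $1/5\le\underline r\le r\le\nu-\epsilon$. Only prices in $(r,r+3\epsilon]$ are charged, each at most $3\epsilon$, and their $\mu$-mass is at most $4\epsilon$. After $i$ rounds of this phase they have $H_t=0$, while prices in $[1/10,1/5]$ have $H_t\ge i/10$. So their probability is $O(\epsilon e^{-\eta'i/10})$. The expected charge of the phase is $O(\epsilon^2/\eta')=O(R^*)$.

For the remaining phases, fix a regular run. Let $k$ count the rounds since Phase 3 began.

*Phase 3.* For $k\le n$, every price above $r$ trails $\underline r$ in $H_t$ by at least

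$$\underline r(m+k)-gk\ \ge\ 5\epsilon n-(4\epsilon+\delta)n\ \ge\ A.$$

All these prices are buried. Thus each of the $n$ rounds is a sale with zero charge. The phase ends without an abort and with $|\hat\nu_2-\nu|\le\Delta$. Consequently $\nu\le\hat\nu_2+2\Delta\le\underline h\le h\le g$.

*Phase 4.* Only prices in $(r,h]$ are charged, each at most $4\Delta$. The total charge is at most

$$4\Delta M=O\big(\delta L/(\eta\epsilon)\big)=O(R^*).$$

Prices above $h$ remain buried. Let $D_k=\underline h\,k-\underline r(m+k)$ be the lead of $\underline h$ over $\underline r$. If $D_k\le-A$, all prices above $r$ are buried. If $D_k\ge A$, all prices up to $r$ are buried.

The lead grows by at least $\epsilon$ per round, so fewer than $M$ rounds have $|D_k|<A$. Therefore the phase ends with $D_k\ge A$. Furthermore $D_{20n}\ge20\epsilon n-3m/4\ge A$, so it ends with $k\le20n+M$. Phases 1–4 thus take at most $21n$ rounds.

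*Phase 5.* The values $H_t(p)$ with $p>q$ no longer change. Prices in $(q,r]$ stay buried. Prices in $(r,\hat\nu_2+\Delta]$ trail $\underline h$ by at least $\Delta n\ge A$, so they are buried too. Every posted price is therefore either at most $q$ and accepted, or above $J$ and rejected. Nothing is charged.

After $44n/q$ rounds of this phase we have $H_t(\underline q)\ge22n$, and all prices above $q$ are buried. So all but $21n+44n/q+1\le qT$ rounds of the horizon are sales at a price of at most $q$.

*Total.* The expected charge on regular runs is $O(R^*)$. By Markov's inequality, the probability that a run is regular and is stopped by the monitor is $O(R^*/B)$. The optimistic bids after such a stop cost $O(\sqrt{TL})=O(B)$. Irregular runs contribute $O(1/T)$. Together with Phase 1, this gives $\mathcal R_T=O(R^*)$.

On a regular run that is not stopped, the positive utilities sum to at least $(\nu-q)(1-q)T\ge(\nu-2q)T$. The expected losses from overpaying are at most $\mathcal R_T\le qT$. This proves the bound on $\mathcal U_T$. □

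### 4.2 Lower Bounds

The main lower bound holds for every individual bid sequence. It therefore covers randomized and adaptive buyers, including those who know the seller's parameters. It involves two candidate valuations, so that it can also express the buyer's uncertainty.

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let the seller be HEDGE$(K,\eta)$ with $\eta\le1/4$, let $T\ge3$, and let $\kappa\in(0,c]$ satisfy $\kappa\ge1/K$. Let $1/4\le\nu\le\nu'\le3/4$, where $\nu'$ is a midpoint and $d=\nu'-\nu\le\kappa/2$. Suppose that*

$$\kappa^3\le c\Big(d+\frac{\log(1/\kappa)}{\eta T}\Big)\log(1/\kappa).\tag{3}$$

*Then every bid sequence with $\eta\rho(\nu)\le\kappa^2$ and $\eta\rho(\nu')\le\kappa^{3/2}$ satisfies*

$$u(\nu)\le C(\kappa T+L/\eta).$$

*If $\nu=\nu'$ and no bid exceeds $\nu$, then condition (3) is not needed.*

*Proof.* See the Appendix. □

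**Proposition 4.** *Assume (2). Suppose that a bidding algorithm has $\mathcal R_T\le R$ against HEDGE$(K,\eta)$ for all Bernoulli distributions with mean in $[1/4,3/4]$. Then for one of these distributions*

$$\mathcal U_T\le\big(C_\alpha R/R^*+o(1)\big)\,T.$$

*Here $C_\alpha$ depends only on $\alpha$, and the $o(1)$ term only on $\alpha$ and $T$.*

*Proof.* Let $\nu'$ be a midpoint within $1/K$ of $1/2$. Put

$$d=\max\Big\{\frac1{4K},\sqrt{\frac{\alpha L}{80T}}\Big\},\qquad \nu=\nu'-d,\qquad \kappa=c_1\epsilon,\qquad c_1=(c\alpha^2/80)^{1/3}.$$

For large $T$ we have $\kappa\le T^{-\alpha/4}$, and hence $d+\log(1/\kappa)/(\eta T)\ge\alpha\delta/20$. This gives (3). The other conditions on the parameters hold because $\delta=o(\epsilon)$ and $\epsilon=o(1)$.

Take $C_\alpha=c_1^{-2}$. We may assume that $\eta R\le\kappa^2$, since otherwise the claim is trivial. Let $\mathbb P_v$ denote the law of the run under Bernoulli valuations with mean $v$. Markov's inequality gives

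$$\mathbb P_\nu\{\eta\rho(\nu)>\kappa^2\}\le C_\alpha R/R^*.$$

We claim that the event $F=\{\eta\rho(\nu')>\kappa^{3/2}\}$ has $\mathbb P_\nu\{F\}=o(1)$.

- *Case 1: $d=1/(4K)$.* No price lies between $\nu$ and $\nu'$, and $|p-\nu'|\le2|p-\nu|$ for every price $p$. Thus $\rho(\nu')\le2\rho(\nu)$, and $\mathbb P_\nu\{F\}\le2\sqrt\kappa$.
- *Case 2: $d=\sqrt{\alpha L/(80T)}$.* Markov's inequality gives $\mathbb P_{\nu'}\{F\}\le\sqrt\kappa\le T^{-\alpha/8}$. The run is a function of the $T$ valuations and of independent randomness. Under $\mathbb P_{\nu'}$, the likelihood ratio of the valuations has second moment $\big(1+\frac{d^2}{\nu'(1-\nu')}\big)^T\le e^{5d^2T}=T^{\alpha/16}$. By the Cauchy–Schwarz inequality, $\mathbb P_\nu\{F\}\le T^{-\alpha/32}$.

Outside these two events, Proposition 3 gives $u(\nu)=o(T)$. On them we use $u(\nu)\le T$. □

**Corollary 5.** *Assume (2) and fix $\theta\in(0,1)$. Consider the bidding algorithms that achieve $\mathcal U_T\ge\theta\nu T$ against HEDGE$(K,\eta)$ for every $\mathcal D$ with mean in $[1/4,3/4]$. Their smallest worst-case regret against this seller is $\Theta(R^*)$, with constants depending only on $\alpha$ and $\theta$. This order is attained by an algorithm whose regret against every seller is $O(\sqrt{T\log T}+R^*)$.*

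*Proof.* For the upper bound, use Propositions 1 and 2 with $q=(1-\theta)/16$ and $B=\sqrt{TL}+CR^*/q$. The lower bound is Proposition 4. □

For example, when $K=\infty$ and (2) holds, the regret $O(\sqrt{T\log T})$ allowed in [12] suffices for a fixed share of the surplus exactly when $\eta=\Omega(T^{-7/10}\sqrt{\log T})$.

*Remark 6.* Take the standard tuning and a midpoint $\nu=\nu'$, and apply Proposition 3 with $\kappa=\sqrt{\eta R}$. For a small constant $c'$ and $1\le R\le c'R^*$, every bid sequence with $\rho(\nu)\le R$ has

$$u(\nu)=O\big(T\sqrt{\eta R}\big)=O\big(T^{5/6}\sqrt{\log T}\big).$$

Increasing the regret by a constant factor thus takes the buyer from a polynomially small share of the surplus to 99% of it. The last sentence of Proposition 3, with $\kappa$ a small constant, shows that overbidding is essential. Without it, linear utility costs regret $\Omega(1/\eta)=\Omega(\sqrt{T/\log T})$.

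*Remark 7.* If the buyer is told $\nu$, then Corollary 5 holds with the term $\sqrt{L/T}$ deleted from $\delta$. For the upper bound, skip Phase 1 and the tests on $w_j$, and use $\nu$ in place of all estimates and optimistic bids. For the lower bound, take $d=1/(4K)$, so that only Case 1 is needed.

Knowing $\nu$ therefore does not change the order under the standard tuning, but it does against faster sellers. For $K=\infty$ and $\eta=T^{-2/5}$, the cost is $\Theta(\log^{4/3}T)$ when $\nu$ is known and $\Theta(T^{1/15}\log T)$ when it is not.

## 5 Strategic Cycles and Other Sellers

### 5.1 Strategic Cycles

Against HEDGE with the standard tuning, BUYER-STRAT with base algorithm UCB-NS has utility only $O(\sqrt{TL})$. To see this, note that its bid is below $\nu$ in $O(\sqrt{TL})$ rounds in expectation, by the proofs of Propositions 1 and 3 in [12]. So $\mathbb E\,G_T(\underline\nu)\ge\nu T-O(\sqrt{TL})$. The usual potential argument, applied to the prices in $(\underline\nu-1/T,\underline\nu]$, shows that HEDGE earns at least $\mathbb E\,G_T(\underline\nu)-L/\eta-1-\eta T/8$. The buyer's utility is at most $\nu T$ minus this revenue.

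This is consistent with the large gains reported in [12]. With the constants used there, strategic cycles still fill roughly 30% of the rounds at $T=10^6$. Those experiments also use only five or ten prices. Our results are asymptotic and concern fine grids, and we report no simulations.

### 5.2 Sellers Who Explore

Algorithm 1 relies on the seller almost never revisiting a buried price. Forced exploration, as in EXP3.P, prevents this.

**Proposition 8.** *Let $\theta>0$ and $K\ge16/\theta$. Suppose that in every round, whatever the history, the seller draws his price from $\mu$ with probability at least $\gamma$. Suppose also that his expected revenue is at least $\mathbb E\,G_T(p)-\theta T/4$ for every price $p$. Then $\mathcal U_T\ge\theta T$ implies $\mathcal R_T\ge\gamma\theta^3T/512$.*

*Proof.* We have $\theta\le\nu$, and the expected revenue is at most $(\nu-\theta)T$. Pick a price $p\in[\nu-\theta/2,\nu-\theta/4]$. Then $\mathbb E\,G_T(p)\le(p-\theta/4)T$, so in expectation at least $\theta T/4$ bids are below $p$. In each such round, a price in $[\nu-\theta/4,\nu-\theta/8]$ is posted with probability at least $\gamma\theta/16$. Rejecting it costs at least $\theta/8$. □

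Adding exploration at rate $\gamma=\sqrt{L/T}$ to the standard tuning leaves the order of the seller's regret bound unchanged. It raises the cost of manipulation from $\Theta(T^{1/6}\sqrt{\log T})$ to $\Omega(\sqrt{T\log T})$.

## 6 Conclusion

We determined, up to constant factors, the regret that a threshold buyer must incur to take a fixed share of the surplus from a HEDGE seller in the range (2). Under the standard tuning it is $T^{1/6}\sqrt{\log T}$, and it is achieved by briefly paying more than the item is worth. Two sellers with regret bounds of the same order can differ polynomially in how costly they are to manipulate.

We leave open the cost for other regularizers, and for buyers whose acceptance sets are not given by thresholds.

## Appendix

## A Proofs for Sect. 4

We work under the assumptions of Proposition 3, with $c\le1/16$, and fix a bid sequence. Define

$$\xi_t=\min\Big\{\kappa,\frac1{\eta t}\Big\},\qquad \ell_t=\nu'-\xi_t,\qquad \omega_t=\min\Big\{1,\frac1K+\frac1{\eta t}\Big\},$$

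where $\xi_0=\kappa$ and $\omega_0=1$. The cutoff $\ell_t$ is nondecreasing, and $\underline{\ell_t}\ge\nu'-2\kappa\ge1/8$. Let

$$\sigma_t=\pi_t(\,\cdot\mid p\le\ell_t),\qquad Y_t=-\log\pi_t(p\le\ell_t),\qquad s_t=\nu'-\mathbb E_{\sigma_t}p.$$

Since $(\nu'-p)_+$ is nonincreasing in $p$, we have $u_t(\nu)\le\mathbb E_{\pi_t}(\nu'-p)_+\le s_t$. The proof shows that increasing $s_t$ is expensive while $Y_t$ is small, and that increasing $Y_t$ is expensive while $s_t$ is small.

Let $P(x)=\lceil Kx\rceil/K$, or $P(x)=x$ if $K=\infty$. The total weight of the prices up to $a$ is

$$W_t(a)=\int_{p\le a}e^{\eta G_t(p)}d\mu=\int_0^{\underline a}e^{\eta G_t(P(x))}dx.$$

### A.1 Three Lemmas

The first lemma says that the weights cannot rise steeply above the cutoff.

**Lemma 9.** *For $\zeta\ge0$ we have $\pi_t(p\le\nu'+\zeta)\le8\exp(2+2\eta t\zeta-Y_t)$.*

*Proof.* Let $a=\underline{\ell_t}$ and $a'=\underline{\nu'+\zeta}$. For finite $K$, the $j$-th price on either side of the midpoint $\nu'$ is at distance $(j-\frac12)/K\ge j/(2K)$ from it. Hence $a'-a\le2(\xi_t+\zeta)$, and this also holds for $K=\infty$.

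For prices $p'\le p$ we have $G_t(p)\le G_t(p')+t(p-p')$. For $x\le a'$ we have $0\le P(x)-P(xa/a')\le a'-a$, because $a'-a$ is a multiple of the grid spacing. The substitution $x\mapsto xa/a'$ gives

$$W_t(a')\le(a'/a)\,e^{\eta t(a'-a)}\,W_t(a).$$

Now use $a\ge1/8$ and $\eta t\xi_t\le1$. □

Next we summarize the weights below the cutoff by one number. Put $\phi_t(z)=\int_0^ze^{\eta tP(x)}dx$, and define $z_t$ by

$$\phi_t(z_t)=W_t(\ell_t).$$

Since $G_t(p)\le tp$, we have $0<z_t\le\underline{\ell_t}$. Also $z_0=\underline{\ell_0}\ge\nu'-2\kappa$. One can think of $z_t$ as the constant bid whose accepted prices would carry the same total weight. It can decrease only through bids below the cutoff.

**Lemma 10.** *For every $t$,*

$$\mathbb E_{\sigma_t}p\ge\max\{z_t-\omega_t,\ z_t/2\},\qquad z_{t+1}\ge z_t-2\eta\,\omega_t\,\sigma_t(p>b_t).$$

*Proof.* For $x\le z$ we have $P(z)-P(x)\ge(z-x-1/K)_+$. Hence $\phi_t(z)\le\omega_te^{\eta tP(z)}$. That is, $(\log\phi_t)'\ge1/\omega_t$ almost everywhere, and so

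$$\phi_t(z-y)\le e^{-y/\omega_t}\phi_t(z)\qquad(0\le y\le z\le1).\tag{4}$$

Under $\sigma_t$ we can write $p=P(X)$, where $X$ has density at most $e^{\eta tP(x)}/\phi_t(z_t)$. Let $X^*$ have exactly this density on $(0,z_t]$. Then $X$ stochastically dominates $X^*$. By (4), $\mathbb EX^*\ge z_t-\omega_t$. The density of $X^*$ is nondecreasing, so also $\mathbb EX^*\ge z_t/2$. Since $P(x)\ge x$, the first claim follows.

Let $\beta=\sigma_t(p>b_t)$. Using $\ell_{t+1}\ge\ell_t$, $\mathbb E_{\sigma_t}e^{\eta p}\ge1$ and $\eta\le1/4$, we obtain

$$\begin{aligned}\phi_{t+1}(z_{t+1})\ge W_{t+1}(\ell_t)&\ge\phi_t(z_t)\big(\mathbb E_{\sigma_t}e^{\eta p}-(e^\eta-1)\beta\big)\\&\ge e^{-2\eta\beta}\,\phi_t(z_t)\,\mathbb E\,e^{\eta P(X^*)}=e^{-2\eta\beta}\,\phi_{t+1}(z_t).\end{aligned}$$

By (4) at time $t+1$, it follows that $z_t-z_{t+1}\le2\eta\beta\omega_{t+1}\le2\eta\beta\omega_t$. □

The last lemma bounds the growth of $Y_t$ by the regret from overpaying.

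**Lemma 11.** *We always have $Y_{t+1}-Y_t\le\eta$. If $z_t\ge1/8$, $\zeta>0$ and $Y_t\ge2\eta t\zeta+9$, then*

$$Y_{t+1}-Y_t\le\eta\rho_t(\nu)\Big(2+\frac{64s_t}{d+\zeta}\Big).$$

*Proof.* Let $f(p)=\exp(\eta p\,\mathbb I\{p\le b_t\})\in[1,e^\eta]$. Since the cutoff does not decrease,

$$Y_{t+1}-Y_t\le\log\mathbb E_{\pi_t}f-\log\mathbb E_{\sigma_t}f\le\eta.$$

For the second claim we may assume that $Y_{t+1}>Y_t$. Then $b_t>\ell_t$, since otherwise $f=1$ above the cutoff and $\mathbb E_{\pi_t}f\le\mathbb E_{\sigma_t}f$. Jensen's inequality and Lemma 10 now give

$$\log\mathbb E_{\sigma_t}f\ge\eta\,\mathbb E_{\sigma_t}p\ge\eta/16.$$

As $\log\mathbb E_{\pi_t}f\le2\eta\,\pi_t(p\le b_t)$, we get $\pi_t(p\le b_t)\ge1/32$. By Lemma 9, $\pi_t(p\le\nu'+\zeta)\le8e^{-7}<1/64$. So with probability at least $1/64$ the buyer overpays by at least $d+\zeta$. This means that $\rho_t(\nu)\ge(d+\zeta)/64$.

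Finally, $f(p)\le e^{\eta\nu}\big(1+2\eta(p-\nu)_+\mathbb I\{p\le b_t\}\big)$, so $\log\mathbb E_{\pi_t}f\le\eta\nu+2\eta\rho_t(\nu)$. Therefore $Y_{t+1}-Y_t\le2\eta\rho_t(\nu)+\eta s_t$. Multiplying the last term by $64\rho_t(\nu)/(d+\zeta)\ge1$ completes the proof. □

### A.2 Proof of Proposition 3

Let $C_0=4e^{12}+3$, $C_1=64(C_0+2)$ and $\lambda=\frac18\log(1/\kappa)$. Choose $c$ so small that, for all $\kappa\le c$,

$$\lambda\ge18,\qquad C_0\kappa\le\tfrac18,\qquad 6\kappa^{1/4}\le1,\qquad (2+C_1)\kappa^2\le\tfrac12,\qquad 256\,c\,C_1\le\tfrac12.$$

Call round $t$ *early* if $\eta t\le1/\kappa$, and *late* otherwise. We prove by induction on $t$ that

$$z_t\ge\nu'-C_0\kappa,\qquad Y_t\le\begin{cases}12&\text{if }t\text{ is early},\\ 2\lambda&\text{if }t\text{ is late}.\end{cases}\tag{5}$$

This holds at $t=0$, where $Y_0\le\log8$. Assume that it holds for all $i<t$. For these $i$ we then have $z_i\ge1/8$ and, by Lemma 10, $s_i\le C_0\kappa+\omega_i$.

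*The bound on $z_t$.* In an early round $i$, every price up to $\ell_i$ is at least $\kappa/2$ below $\nu$. Hence

$$\rho_i(\nu)\ge(\kappa/2)\,e^{-Y_i}\,\sigma_i(p>b_i).$$

In a late round, every such price is at least $\max\{1/(\eta i),1/(2K)\}\ge\omega_i/3$ below the midpoint $\nu'$. Hence

$$\rho_i(\nu')\ge(\omega_i/3)\,e^{-Y_i}\,\sigma_i(p>b_i).$$

Summing the second inequality of Lemma 10 over $i<t$ gives

$$z_0-z_t\le\frac{4e^{12}\eta\rho(\nu)}{\kappa}+6e^{2\lambda}\eta\rho(\nu')\le4e^{12}\kappa+6\kappa^{5/4}.$$

Since $z_0\ge\nu'-2\kappa$, this proves the first part of (5).

*The bound on $Y_t$ for early $t$.* For $i<t$ take $\zeta=1/\max\{1,\eta i\}\ge\kappa$. Then $\omega_i\le2\zeta$, so $s_i\le(C_0+2)\zeta$. Whenever $Y_i\ge11$, Lemma 11 gives $Y_{i+1}-Y_i\le(2+C_1)\eta\rho_i(\nu)$. Summing from the last time at which $Y$ was below 11, we obtain

$$Y_t\le11+\eta+(2+C_1)\kappa^2\le12.$$

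*The bound on $Y_t$ for late $t$.* Take $\zeta=\lambda/(4\eta T)$. Any round $i<t$ with $Y_i\ge\lambda$ is late, so $s_i\le(C_0+2)\kappa$. Lemma 11 applies to it, because $2\eta i\zeta+9\le\lambda$. Summing from the last time at which $Y$ was below $\lambda$, we obtain

$$Y_t\le\lambda+\eta+2\kappa^2+\frac{C_1\kappa^3}{d+\zeta}.$$

Condition (3) implies $\kappa^3\le256\,c\,\lambda(d+\zeta)$. The last term is thus at most $\lambda/2$, and $Y_t\le2\lambda$. This completes the induction.

By (5) and Lemma 10,

$$u(\nu)\le\sum_ts_t\le C_0\kappa T+\sum_t\omega_t\le(C_0+1)\kappa T+1+\frac{1+L}{\eta},$$

which is the claimed bound.

Finally, suppose that $\nu=\nu'$ and no bid exceeds $\nu$. Prices above $\nu$ then keep their initial weights, so $\pi_t(p\le\nu)\ge\mu(p\le\nu)\ge1/8$. Lemma 9 with $\zeta=0$ gives $Y_t\le2+\log64<12$ for all $t$. Condition (3) was used only to bound $Y_t$, so it is not needed in this case. □
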